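# No Semialgebraic Model of Fixed Size Simulates Two-Dimensional Gumbel Box Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings represent a directed graph by thresholding the overlap of axis-parallel boxes, and in practice this overlap is smoothed. Zhang, Boratko, Musco and McCallum showed that Gumbel smoothing loses no representational capacity. We prove that the converse fails by an unbounded amount. At any fixed positive temperatures and a suitable threshold, two-dimensional Gumbel boxes exactly represent a family of bipartite DAGs that no semialgebraic model of fixed size represents, however it embeds the vertices. This covers inner products, hard boxes with or without binary codes, and ReLU decoders. Dimension two is optimal. We obtain the same separation for hard boxes whose codes are relaxed to $[0,1]$. For scores consisting of a bilinear term and an analytic kernel with a per-target gain, we determine exactly when a local semialgebraic simulation exists. The results are qualitative: they give no growth rate, and the constructions use vanishing margins and unbounded coordinates.

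## 1 Introduction

A geometric embedding model gives each vertex of a graph a few real parameters and decides each edge by a fixed rule. Many models can represent every DAG once the dimension is large enough, so a useful comparison must ask what one model can do in few dimensions that another cannot. Say that one model *simulates* another if every graph that the second represents in dimension $d$ is represented by the first in a dimension depending only on $d$.

Hard boxes [18] are difficult to train, and smoothed boxes [16, 10] were introduced to improve their gradients. Zhang et al. [20, Theorem 1] proved that Gumbel boxes, at any temperatures, represent everything that hard boxes of the same dimension do. They use this to carry constructions from hard boxes to the smooth model. It leaves open whether smoothing adds capacity, and whether the model used in practice can be simulated by vectors.

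We show that it cannot be simulated by hard boxes, by vectors, or by any rule built from polynomial inequalities. Throughout, representation is exact and parameters are unrestricted real numbers. Our results are as follows.

1. **Smoothing adds unbounded capacity** (Theorem 2). At any positive temperatures and a suitable threshold, two-dimensional Gumbel boxes represent a family of DAGs beyond every semialgebraic model of fixed size. One-dimensional Gumbel boxes are simulated by vectors in $\mathbb R^4$.
2. **So does relaxing binary codes** (Theorem 3). Two-dimensional hard boxes with per-vertex codes in $[0,1]$ cannot be simulated by hard boxes with codes in $\{0,1\}$.
3. **An exact criterion** (Theorem 4). For analytic $h$, the rule $\langle x,y\rangle>\lambda h(a,b)$ has a local semialgebraic simulation if and only if the functions $h(a,\cdot)$ have finite transcendence degree.

The presence of logarithms and exponentials in a score does not by itself give such a separation. The competing model may compute arbitrary features of each vertex, may choose them afresh for each graph, and need only match the edges. Our main tool, Theorem 1, shows that a polynomial identity is forced in spite of this freedom.

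## 2 Background

### 2.1 Box models

Write $\mathrm{LSE}_t(a,b)=t\log(e^{a/t}+e^{b/t})$. For intervals $x=[x^-,x^+]$ and $y=[y^-,y^+]$, the hard and Gumbel scores are

$$F_{\text{Box}}(x,y)=\frac{\max(\min(x^+,y^+)-\max(x^-,y^-),0)}{y^+-y^-},$$

$$F_{\text{G-Box}}(x,y)=\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_\tau(-x^+,-y^+)-\mathrm{LSE}_\tau(x^-,y^-),\,0\big)}{\mathrm{LSE}_\nu(y^+-y^-,0)},$$

where $\tau,\nu>0$ are temperatures. A $d$-dimensional embedding $\phi$ gives each vertex $d$ intervals. Its energy is

$$E(u,v)=-\sum_{j=1}^d\log F(\phi(u)_j,\phi(v)_j).$$

It *represents* a graph at threshold $T$ if, for $u\ne v$, the pair $(u,v)$ is an edge exactly when $E(u,v)<T$.

The binary code models of [20] select among the coordinates. With *global codes*, the energy is the minimum of several partial sums. With *per-vertex codes* $c(u)$, the $j$th term is multiplied by $c_j(u)c_j(v)$. We use both with hard boxes.

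### 2.2 Semialgebraic models

A *semialgebraic model* is a set $S\subseteq\mathbb R^D\times\mathbb R^D$ defined by a Boolean combination of polynomial inequalities. It represents a graph if some map $\phi$ satisfies: $(u,v)$ is an edge exactly when $(\phi(u),\phi(v))\in S$. Thresholds and learned weights can be appended to $\phi(v)$.

Once dimension and architecture are fixed, examples include inner products, Euclidean and hyperbolic distance thresholds, order embeddings, multi-vector scores and ReLU networks. They also include hard boxes with global or per-vertex codes in $\{0,1\}$.

We measure all of these by one quantity. Our graphs have two disjoint distinguished sets of vertices, called *sources* and *targets*.

**Definition 1.** The *test complexity* $\kappa(G)$ is the least $r\ge1$ with the following property. Each source $u$ has a vector $p(u)\in\mathbb R^r$, and each target $v$ has $r$ linear forms, none vanishing at any $p(u)$. For each $v$, the signs of these forms at $p(u)$ determine whether $(u,v)$ is an edge.

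**Lemma 1.** *The finite graphs represented by a fixed semialgebraic model have bounded test complexity.*

*Proof.* Suppose $S$ is defined by $k$ polynomials of degree at most $\Delta$. Let $p(u)$ list the monomials of degree at most $\Delta$ in $\phi(u)$, including the constant. For fixed $v$, each polynomial is a linear form $\ell$ in $p(u)$. Replace it by $\ell+\delta$ and $\ell-\delta$, where $\delta>0$ is below every nonzero value of $|\ell|$ on the sources. These forms do not vanish, and their signs determine that of $\ell$. After padding, $\kappa\le\max\{2k,\binom{D+\Delta}{\Delta}\}$. ∎

## 3 Representing Curves with G-Box

Our graphs record which points lie above which curves.

**Definition 2.** Let $H\subseteq\mathbb R^m$ be nonempty. A *curve* is a vector $g\in\mathbb R^m$ of the form

$$g_i=t+\eta i+\lambda h_i,\qquad t,\eta\in\mathbb R,\quad\lambda>0,\quad h\in H.$$

The bipartite DAG $G_n(H)$ has sources $(i,s)$ with $i\in[m]$ and $s\in\{j/n: j\in\mathbb Z,\ |j|\le n^2\}$. For each distinct set of sources of the form $\{(i,s):s>g_i\}$, it has one target with that in-neighborhood. There are no other edges.

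By raising $t$ slightly, we may assume that the curve of each target passes through no source. The sets we need are

$$H_m=\{(\log(1+ib))_{i\in[m]}:0<b<1\}.$$

**Lemma 2.** *No nonzero polynomial vanishes on $H_m$.*

*Proof.* Suppose $Q$ vanishes on $H_m$, and continue this identity analytically in $b$. A loop around $-1/i$ alone adds $2\pi\sqrt{-1}$ to the $i$th logarithm and fixes the others. So $Q$ vanishes on a translate of $(2\pi\sqrt{-1}\,\mathbb Z)^m$, which forces $Q=0$. ∎

**Proposition 1.** *For all $\tau,\nu>0$ there is a threshold $T>0$ at which G-Box represents every $G_n(H_m)$ in two dimensions.*

*Proof.* Scaling all endpoints and both temperatures together preserves the energy [20, Proposition 3], so take $\tau=1$. Put $\sigma(z)=\mathrm{LSE}_\nu(z,0)$. One coordinate contributes the energy $\log\sigma(y^+-y^-)-\log\sigma(\omega)$, where

$$\omega=-\log\big[(e^{-x^+}+e^{-y^+})(e^{x^-}+e^{y^-})\big]. \tag{1}$$

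This contribution is positive, since $\omega<y^+-y^-$. Below, the graph is fixed and $\varepsilon\to0$.

*First coordinate.* Give source $(i,s)$ the interval $[-\varepsilon^{-3},-\log i]$. Give the target with parameters $(t,\eta,\lambda,b)$ the interval $[-1/(\lambda\varepsilon^2),\log b]$, and call its length $\Lambda$. Then $\omega=\Lambda-\log(1+ib)+o(1)$. As $\sigma(z)=z+o(1)$ for $z\to\infty$, this coordinate contributes

$$\varepsilon^2\lambda\log(1+ib)+o(\varepsilon^2).$$

*Second coordinate.* Suppose $x,y$ have centers $\mu,\mu'$ and half-lengths $\rho,\rho'$, and put $z=\cosh(\mu-\mu')-1$. Then

$$e^{-\omega}=e^{-2\rho}+e^{-2\rho'}+2e^{-\rho-\rho'}(1+z).$$

So the contribution is a smooth function $f(\rho,\rho',z)$ with $\partial_\rho f<0$ and $\partial_zf>0$.

As $\rho\to\infty$, we have $f(\rho,1,0)=O(e^{-\rho})$ and $f(\rho,\rho,0)\sim(\log2)/\rho$. Fix $\rho>1$ with $f(\rho,1,0)<f(\rho,\rho,0)$. Apply the mean value theorem to $f(\rho,\cdot,0)$, between $1$ and the first later point where it reaches $f(\rho,\rho,0)$. This gives $\rho'\in(1,\rho)$ with

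$$\partial_{\rho'}f(\rho,\rho',0)>0,\qquad T:=f(\rho,\rho',0)<f(\rho,\rho,0).$$

Let $-\alpha,\beta,\gamma$ be the three partial derivatives at $(\rho,\rho',0)$, so that $\alpha,\beta,\gamma>0$. Assign intervals as follows.

| | center | half-length |
|---|---|---|
| source | $\varepsilon i/\sqrt\gamma$ | $\rho+\varepsilon^2(s+i^2/2)/\alpha$ |
| target | $-\varepsilon\eta/\sqrt\gamma$ | $\rho'+\varepsilon^2(t-\eta^2/2)/\beta$ |

Here $\gamma z=\varepsilon^2(i+\eta)^2/2+O(\varepsilon^4)$, so the contribution is $T+\varepsilon^2(t+\eta i-s)+O(\varepsilon^4)$.

The total energy from a source to a target is therefore $T+\varepsilon^2(g_i-s)+o(\varepsilon^2)$. For small $\varepsilon$, it is below $T$ exactly when $s>g_i$. For any other ordered pair, the second coordinate alone tends to $f(\rho,\rho,0)$, $f(\rho',\rho,0)$ or $f(\rho',\rho',0)$. The first exceeds $T$ by construction, and the other two then do because $\partial_\rho f<0$. Hence no other edges appear. ∎

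**Proposition 2.** *Every graph represented by G-Box in one dimension is represented by inner products in $\mathbb R^4$, with separate vectors for the two ends of an edge.*

*Proof.* Again take $\tau=1$. Since $\sigma$ is an increasing bijection onto $(0,\infty)$, the condition $E<T$ says that the product in (1) is below a number depending only on $y$. This is a linear inequality in $(1,e^{-x^+},e^{x^-},e^{x^--x^+})$. ∎

## 4 Representational Capacity of Semialgebraic Models

We show that if $m$ is large and the graphs $G_n(H)$ all have small test complexity, then $H$ lies in an algebraic hypersurface. The argument has three parts:

1. We can zoom in on a line so that any given function becomes nearly constant in each column.
2. Since the tests lie in a space of bounded dimension, zooming eventually produces no new such functions.
3. From then on, every suitably normalized test converges to a polynomial in many columns. The curve must pass through roots of these polynomials.

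Fix $r\ge1$ and $H\subseteq\mathbb R^m$, and put

$$D_k=r\,4^{\,r+1-k}\quad(0\le k\le r+1),\qquad R=m+1,\qquad X=[m]\times[-R,R).$$

The *columns* of $X$ are indexed by $i\in[m]$. A *step function* on $X$ is constant on each of finitely many intervals partitioning each column.

**Definition 3.** A *scheme* is a sequence of linear spaces $\mathcal F_n$ of step functions on $X$, each of dimension at most $r$, together with positive numbers $\varepsilon_n\to0$. For each $n$ and each curve $g$, we require $r$ nowhere-zero functions in $\mathcal F_n$ that *separate* $g$. This means that two points $(i,s),(i,s')$ with $s<g_i-\varepsilon_n$ and $s'>g_i+\varepsilon_n$ never receive the same $r$ signs.

If $\kappa(G_n(H))\le r$ for all $n$, then a scheme exists. For $n\ge R$, take the linear forms in $p(i,\lfloor ns\rfloor/n)$, with $\varepsilon_n=1/n$.

A *refinement* of a scheme is another scheme obtained by passing to a subsequence and composing all functions with column-preserving maps $\pi_n:X\to X$. Each $\pi_n$ is a step map or the identity. Any other sequence of functions under discussion is composed with the same maps. A refinement of a refinement is a refinement.

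A sequence $f_n$ is *stable* on a set $A$ of columns if, for each $i\in A$, the functions $f_n(i,\cdot)$ converge uniformly to a constant $\bar f_i\in[-\infty,\infty]$. Refinement preserves stability and the limit $\bar f$.

### 4.1 Zooming in on a line

A *line* is a vector $L$ with $L_i=t+\eta i$. Let $\mathbb D$ be the set of lines with $t^2+\eta^2\le1$, with the uniform probability on this disc. Then $L_i$ has a semicircle distribution on

$$J_i=\big[-\sqrt{1+i^2},\sqrt{1+i^2}\,\big].$$

For a function $f$ on $X$, write $f(L)=(f(i,L_i))_i$.

**Lemma 3.** *Let $f_n$ be step functions, and let $S_n\subseteq\mathbb D$ have probability at least $\gamma>0$. Any scheme has a refinement in which $f_n$ is stable on all columns. Moreover, $\bar f$ is a subsequential limit of vectors $f_n(L^{(n)})$ with $L^{(n)}\in S_n$, evaluated before refining.*

*Proof.* Fix an integer $N\ge1$. Partition the compact space $[-\infty,\infty]^m$ into finitely many cells of diameter at most $1/N$, in some fixed compatible metric. Keep only those lines of $S_n$ for which $f_n(L)$ lies in the most likely cell. They have probability at least some $\gamma_N>0$ independent of $n$. By Fubini's theorem, for some slope $\eta$ the set $\Theta\subseteq[-1,1]$ of their intercepts has length at least $\gamma_N$.

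Put $K=2RN$, and choose $d$ with $2(1-1/K)^d<\gamma_N$. Split $[-1,1)$ into $K$ equal parts, and repeat to depth $d$. If every interval of depth below $d$ had a child disjoint from $\Theta$, then $\Theta$ would have length at most $2(1-1/K)^d$. So some interval has all its children meeting $\Theta$.

Let $t^*$ be the midpoint of this interval, and let $\delta\ge2K^{-d}$ be the length of its children. Choose

$$t_j\in\Theta\cap[t^*+j\delta,\ t^*+(j+1)\delta),\qquad -RN\le j<RN.$$

Define $\pi(i,s)=(i,\,t_{\lfloor Ns\rfloor}+\eta i)$. Its second coordinate is within $\delta$ of $t^*+\eta i+N\delta s$.

Since $d$ does not depend on $n$, we may take $n=n(N)>n(N-1)$ so large that $\varepsilon_n\le2K^{-d}$. If $g'$ is a curve, then so is $g_i=t^*+\eta i+N\delta g'_i$. A point more than $2/N$ above or below $g'$ is mapped by $\pi$ to a point more than $\delta\ge\varepsilon_n$ above or below $g$, respectively. Thus composing with $\pi$, for $N=1,2,\dots$, gives a scheme with margins $2/N$.

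For each $N$, the vectors $(f_n(\pi(i,s)))_i$ all lie in one cell, and each equals $f_n(L)$ for some $L\in S_n$. A further subsequence makes them converge. ∎

### 4.2 A maximal frame

**Lemma 4.** *Let $A\subseteq[m]$ have size $D_0$. Any scheme has a refinement, with positive step functions $w_n$, a nonempty set $B\subseteq A$ and a subspace $U_B\subseteq\mathbb R^B$ of dimension at most $r$, such that:*

*(a) every nonzero vector of $U_B$ has more than $r$ nonzero entries;*

*(b) in every further refinement, if $f_n\in w_n\mathcal F_n$ is stable on $A$ and $\bar f$ has at most one infinite entry in $B$, then $\bar f|_B\in U_B$.*

*Proof.* A *frame of rank $k$* consists of positive step functions $w_n$ and sequences $u^1_n,\dots,u^k_n\in w_n\mathcal F_n$ that are stable on $A$ with finite limits. We require every nontrivial linear combination of these limits to have at least $D_k$ nonzero entries.

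A frame of rank $0$ exists. One of rank $r+1$ does not, because linear dependences with unit coefficient vectors pass to the limit along a subsequence. Pass to a refinement with a frame whose rank $k$ is the largest possible over all refinements. Let $U\subseteq\mathbb R^A$ be the span of its limits, and put $D=D_{k+1}$. Every nonzero vector of $U$ has at least $4D$ nonzero entries.

*Claim.* In any further refinement, let $f_n\in w_n\mathcal F_n$ be stable on $A$, with at most $2D$ infinite entries in $\bar f$. Then $\bar f$ differs from some vector of $U$ in fewer than $D$ entries.

Suppose not. On the columns where $\bar f$ is infinite, divide $w_n$, $f_n$ and all $u_n^j$ by $\max(1,|f_n|)$. On those columns, the new limits of the $u_n^j$ are $0$ and that of $f_n$ is $\pm1$. A nontrivial combination that does not involve $f$ still has at least $4D-2D$ nonzero entries. A combination that involves $f$ is nonzero wherever $\bar f$ differed from a certain vector of $U$, hence in at least $D$ entries. This is a frame of rank $k+1$, a contradiction. The claim follows.

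Call $Z\subseteq A$ *exceptional* if $|Z|<D$ and $Z$ is the support of $\bar f$ for some $f_n\in w_n\mathcal F_n$ stable on $A$. The empty set is exceptional. Pass to a refinement with an exceptional set $Z$ of the largest possible size, witnessed by $f_n$.

We show that in any further refinement, every exceptional set $Z'$ lies in $Z$. Let $f'_n$ witness $Z'$. By Lemma 3 with $S_n=\mathbb D$, we may make $f_n+cf'_n$ stable for each $c\in[2D]$. In a column of $Z\cup Z'$, at most one $c$ gives the limit $0$, since two would force both $f_n$ and $f'_n$ to tend to $0$ there. As $|Z\cup Z'|<2D$, some $c$ gives a limit with support exactly $Z\cup Z'$.

By the claim, this limit differs from a vector of $U$ in fewer than $D$ entries. That vector has fewer than $3D$ nonzero entries, so it is zero. Hence $Z\cup Z'$ is exceptional, and maximality gives $Z'\subseteq Z$.

Put $B=A\setminus Z$, and let $U_B$ be the restriction of $U$ to $B$. Its nonzero vectors have more than $3D\ge3r$ nonzero entries, which gives (a). In (b), the vector $\bar f$ has at most $|Z|+1\le D$ infinite entries. By the claim, subtracting a fixed combination of the $u_n^j$ leaves a limit with exceptional support. This support lies in $Z$, so $\bar f|_B\in U_B$. ∎

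### 4.3 Polynomial limits

We need two facts about random lines.

**Lemma 5.** *There is a constant $C=C(m)$ with the following properties. If $O\subseteq J_i$ and $\Pr(L_i\in O)\le\delta$, then $O$ has length at most $C\delta^{2/3}$. If also $j\ne i$ and $\Pr(L_j\in O')\le\delta$, then*

$$\Pr(L_i\in O,\ L_j\in O')\le C\delta^{4/3}.$$

*Proof.* Among sets of a given length $\theta$, the least likely lies at the ends of $J_i$ and has probability of order $\theta^{3/2}$. This gives the first bound. The map $(t,\eta)\mapsto(L_i,L_j)$ has determinant $j-i$, so the joint density is at most $1/\pi$. This gives the second. ∎

Recall that random variables $Y_n$ are *tight* if $\sup_n\Pr(|Y_n|>K)\to0$ as $K\to\infty$. The next lemma is a limiting form of a classical fact about sums of ridge functions (see [11]).

**Lemma 6.** *Let $I\subseteq[m]$, and let $v_{n,i}$ be measurable functions on $J_i$ for $i\in I$. Suppose each sequence $v_{n,i}(L_i)$ is tight and*

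$$\sum_{i\in I}v_{n,i}(L_i)\to0\quad\text{in probability}.$$

*Then, along a subsequence, each $v_{n,i}$ converges in measure on $J_i$ to a polynomial of degree at most $|I|-2$. When $|I|=1$, this means the zero polynomial.*

*Proof.* Fix $0<\rho<1$ and $j\in I$. Use coordinates $(s,\eta)$ with $s=L_j$, so that $L_i=s+\eta(i-j)$. For $s\in\rho J_j$, the slopes of the corresponding lines in $\mathbb D$ fill an interval of length at least some $\theta>0$.

By tightness and Lemma 5, there is a $K$ such that, for every $n$ and every such $s$, the slopes with $|v_{n,i}(L_i)|>K$ for some $i\ne j$ have total length below $\theta/3$. By Fubini's theorem, for $s$ outside a set of measure $o(1)$, the slopes where the sum exceeds $1$ in absolute value also have length below $\theta/3$. For these $s$, a remaining slope shows that $|v_{n,j}(s)|\le mK+1$.

After changes on sets of measure $o(1)$, we may therefore assume that every $v_{n,j}$ is uniformly bounded on $\rho J_j$. The sum then tends to $0$ in $L^1(\rho\mathbb D)$.

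For a given $j$, choose a smooth $\psi(s,\eta)$, compactly supported inside $\rho\mathbb D$, with $\int\psi(s,\eta)\,d\eta=1$ for $s\in\rho^2J_j$. Then, in $L^1(\rho^2J_j)$,

$$v_{n,j}(s)=-\sum_{i\ne j}\int\psi(s,\eta)\,v_{n,i}(s+\eta(i-j))\,d\eta+o(1).$$

Taking $s+\eta(i-j)$ as the integration variable moves the dependence on $s$ into $\psi$. So the integrals are uniformly bounded and uniformly Lipschitz in $s$. The Arzelà–Ascoli theorem and a diagonal argument with $\rho\to1$ give limits in measure $v_j$, locally bounded inside $J_j$.

These limits satisfy $\sum_iv_i(t+\eta i)=0$ almost everywhere on $\mathbb D$. Apply $\prod_{i\ne j}(\partial_\eta-i\,\partial_t)$ in the sense of distributions. This removes every term except the $j$th, and gives $v_j^{(|I|-1)}=0$. ∎

**Proposition 3.** *Work in the refinement given by Lemma 4, or in any further refinement. Let $\ell_n\in\mathcal F_n$ be nowhere zero. There are numbers $c_n>0$ such that, along a subsequence, $w_n\ell_n/c_n$ converges in measure on $\{i\}\times J_i$ to a polynomial $P_i$, for every $i\in B$. These polynomials have degree below $r$, and more than $r$ of them are nonzero.*

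*Proof.* Put $f_n=w_n\ell_n$. For $0<\delta<1$, let $c_n(\delta)$ be the least $c$ such that

$$\Pr(|f_n(i,L_i)|>c)\le\delta\quad\text{for all }i\in B.$$

Since $f_n$ is a nowhere-zero step function, $c_n(\delta)>0$, and

$$\Pr(|f_n(i,L_i)|\ge c_n(\delta))>\delta\quad\text{for some }i\in B. \tag{2}$$

Choose $0<\delta_0<1$ with $mC\delta_0^{1/3}\le1/4$.

*Tightness.* We claim that $c_n(\delta/2)/c_n(\delta)$ is bounded in $n$ for each $\delta\le\delta_0$. Otherwise, pass to a subsequence on which the ratio tends to infinity and (2), applied with $\delta/2$, holds for one fixed $i$.

Choose $O_n\subseteq J_i$ with $\Pr(L_i\in O_n)=\delta/2$, on which $|f_n(i,\cdot)|\ge c_n(\delta/2)$. Let $S_n$ consist of the lines with $L_i\in O_n$ and $|f_n(j,L_j)|\le c_n(\delta)$ for all $j\in B\setminus\{i\}$. By Lemma 5,

$$\Pr(S_n)\ge\delta/2-mC\delta^{4/3}\ge\delta/4.$$

Lemma 3 now makes $f_n/c_n(\delta)$ stable with exactly one infinite entry in $B$. This contradicts Lemma 4(b).

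Put $c_n=c_n(\delta_0)$ and $v_n=f_n/c_n$. Applying the claim to $\delta_0,\delta_0/2,\dots$ shows that $v_n(L)|_B$ is tight.

*Linear relations.* The distance from $v_n(L)|_B$ to $U_B$ tends to zero in probability. Otherwise, by tightness, along a subsequence there are sets $S_n$ of probability bounded below on which $v_n(L)|_B$ is bounded and stays a fixed distance from $U_B$. Lemma 3 then gives a stable limit that is finite on $B$ and lies outside $U_B$, again contradicting Lemma 4(b).

*Polynomials.* Fix $j\in B$. By Lemma 4(a), a vector of $U_B$ is determined by its entries outside $j$. So on $U_B$, coordinate $j$ is a linear combination of at most $r$ others. The same relation holds for $v_n(L)$ up to an error tending to zero in probability. By Lemma 6, a subsequence of $v_n(j,\cdot)$ converges to a polynomial $P_j$ of degree below $r$. Do this for every $j\in B$.

For almost every $L$, the vector $(P_i(L_i))_{i\in B}$ lies in $U_B$. By (2), it is nonzero with positive probability. Lemma 4(a) then shows that more than $r$ of the $P_i$ are nonzero. ∎

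### 4.4 From polynomial limits to an identity

**Theorem 1.** *Let $m\ge r^24^{r+1}$, and let $H\subseteq\mathbb R^m$ be nonempty and bounded. If $\kappa(G_n(H))\le r$ for all $n$, then some nonzero polynomial vanishes on $H$.*

*Proof.* Scaling $H$ does not change the curves, so assume $H\subseteq(-1,1)^m$. It suffices to find a polynomial vanishing on a countable dense subset $H'\subseteq H$.

Start with a scheme, and apply Lemma 4 in turn to every $A\subseteq[m]$ of size $D_0$. We obtain one refinement in which Proposition 3 holds for every $A$, with weights $w_n^A$ and sets $B_A$.

Each $h\in H'$ is itself a curve. Let $\ell_n^{h,1},\dots,\ell_n^{h,r}$ separate it. By Proposition 3 and a diagonal argument, along a single subsequence, positive multiples of $w_n^A\ell_n^{h,l}$ converge to a tuple of polynomials $P^{h,l,A}$ for every triple $(h,l,A)$.

For fixed $A$, these tuples span a space $W_A$ of dimension at most $r$. Indeed, any $r+1$ functions in $w_n^A\mathcal F_n$ are linearly dependent, and a dependence with unit coefficient vector passes to the limit along a subsequence.

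Fix $h\in H'$. Call test $l$ *idle* in column $i$ if $P_i^{h,l,A}(h_i)\ne0$ for some $A$ with $i\in B_A$. The weights are positive, so an idle test has constant sign on a fixed neighborhood of $h_i$, outside a set of measure $o(1)$. If all $r$ tests were idle in one column, they would fail to separate $h$ for large $n$.

So every column has a test that is not idle. Since $m\ge rD_0$, there are a test $l$ and a set $A$ of $D_0$ columns in none of which $l$ is idle. The tuple $P=P^{h,l,A}\in W_A$ then satisfies $P_i(h_i)=0$ for all $i\in B_A$. By Proposition 3, there is a set $I\subseteq B_A$ of size $r+1$ on which every $P_i$ is nonzero.

Consider the semialgebraic set

$$\{(P,z)\in W_A\times\mathbb R^I:\ P_i\ne0\text{ and }P_i(z_i)=0\text{ for all }i\in I\}.$$

Its fibers over $W_A$ are finite, so its dimension is at most $r$. Its projection to $\mathbb R^I\cong\mathbb R^{r+1}$ is therefore semialgebraic of dimension at most $r$, and so lies in the zero set of a nonzero polynomial $Q_{A,I}$ [6, §2.2 and §2.8]. This projection contains $h|_I$. Hence the product of the finitely many polynomials $Q_{A,I}$ vanishes on $H'$. ∎

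## 5 Dimensionality Bounds for Box and Binary Code Models

### 5.1 Gumbel boxes

The main result now follows.

**Theorem 2.** *For all $\tau,\nu>0$ there is a threshold $T>0$ with the following property. For every $r$, G-Box represents, in two dimensions and at threshold $T$, a bipartite DAG of test complexity greater than $r$. Consequently, no semialgebraic model represents all graphs that two-dimensional G-Box represents. In one dimension, such a model exists.*

*Proof.* Take $m=r^24^{r+1}$. By Lemma 2 and Theorem 1, $\kappa(G_n(H_m))>r$ for some $n$. Proposition 1 represents this graph. The remaining assertions are Lemma 1 and Proposition 2. ∎

**Remark 1.** These graphs do not depend on the temperatures. They are also transitive, since they have no path of length two. So the separation already occurs among partial orders and does not rely on cycles.

### 5.2 Relaxed codes

The per-vertex model of [20] is parameterized by codes in $[0,1]$. For hard boxes, this relaxation also adds unbounded capacity.

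**Theorem 3.** *Two-dimensional hard boxes with per-vertex codes in $[0,1]$ represent directed graphs of unbounded test complexity at threshold $1/2$. In particular, hard boxes with codes in $\{0,1\}$ cannot represent all these graphs in any fixed dimension.*

*Proof.* We realize the complement of the source–target relation of $G_n(H_m)$, which has the same test complexity.

In the first coordinate, give source $(i,s)$ the interval $[-M,i]$ and code $1$, where $M>1/b$ for every target. Give a target the interval $[-1/b,m+1]$ and code $\varepsilon^2\lambda/2$. This coordinate contributes

$$\tfrac12\varepsilon^2\lambda\big[\log(1+(m+1)b)-\log(1+ib)\big].$$

In the second coordinate, put $t'=t+\lambda\log(1+(m+1)b)$ and assign the following.

| | interval | code |
|---|---|---|
| source | $[-1,\ e^{-2}(1+2\varepsilon i)]$ | $\tfrac12\exp(\varepsilon i+\varepsilon^2(s-i^2/2))$ |
| target | $[2e^{-2}\varepsilon\eta,\ 1+2e^{-2}\varepsilon\eta]$ | $\tfrac12\exp(-\varepsilon\eta-\varepsilon^2(t'+\eta^2/2))$ |

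All codes lie in $[0,1]$ for small $\varepsilon$. With $z=2\varepsilon(i-\eta)$, we have

$$-\log F_{\text{Box}}=2-\log(1+z)=2\exp(-z/2+z^2/8+O(z^3)).$$

Multiplying by the codes gives $\frac12+\frac12\varepsilon^2(s-t'-\eta i)+O(\varepsilon^3)$. The total energy is thus

$$\tfrac12+\tfrac12\varepsilon^2(s-g_i)+O(\varepsilon^3).$$

For small $\varepsilon$, it is below $1/2$ exactly when $s<g_i$. The result follows as in Theorem 2. ∎

### 5.3 General analytic scores

Let $h:\Omega_1\times\Omega_2\to\mathbb R$ be real analytic, where $\Omega_1,\Omega_2$ are connected open subsets of Euclidean spaces. The *gated model* of $h$ has sources $(a,x)\in\Omega_1\times\mathbb R^3$ and targets $(b,\lambda,y)\in\Omega_2\times(0,\infty)\times\mathbb R^3$. It has an edge when

$$\langle x,y\rangle>\lambda h(a,b).$$

A *patch* restricts $a$ and $b$ to nonempty open subsets. Let $\operatorname{tr}(h)$ be the supremum of the sizes of families of functions $h(a,\cdot)$ that are algebraically independent over $\mathbb R$.

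**Theorem 4.** *If $\operatorname{tr}(h)=\infty$, then on every patch the gated model represents finite graphs of unbounded test complexity. If $\operatorname{tr}(h)<\infty$, then on some patch all its graphs are represented by one semialgebraic model.*

*Proof.* Fix a closed ball in $\Omega_2$. For $a_0,\dots,a_k\in\Omega_1$, let $\Gamma_\Delta(a_0,\dots,a_k)$ be the Gram matrix, in $L^2$ of this ball, of the monomials of degree at most $\Delta$ in the functions $h(a_j,\cdot)$. It is analytic in $(a_0,\dots,a_k)$. The functions are algebraically dependent exactly when $\det\Gamma_\Delta=0$ for some $\Delta$.

Suppose $\operatorname{tr}(h)=\infty$, and fix a patch. If all $m$-tuples of points $a$ in the patch gave dependent functions, then by Baire's theorem some $\det\Gamma_\Delta$ would vanish on an open set. It would then vanish on all of $\Omega_1^m$, a contradiction. So the patch contains $a_1,\dots,a_m$ giving independent functions.

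Let $H$ consist of the vectors $(h(a_i,b))_i$, for $b$ in a closed ball of the patch. It is bounded, and no nonzero polynomial vanishes on it. The gated model represents $G_n(H)$ with $a=a_i$, $x=(s,i,1)$ and $y=(1,-\eta,-t)$. Since $m$ is arbitrary, Theorem 1 gives the first assertion.

Now suppose $\operatorname{tr}(h)=k<\infty$. Let $z(b)=(h(a_1,b),\dots,h(a_k,b))$ be a maximal independent family. By Baire's theorem, some $\Gamma_\Delta(a,a_1,\dots,a_k)$ is singular for all $a$ in an open set. On a smaller ball its rank is constant, and Cramer's rule gives a nonzero analytic kernel vector. This is a nonzero family of polynomials $Q_a(z,s)$, with coefficients analytic in $a$, such that

$$Q_a(z(b),h(a,b))=0.$$

Choose such a family of least degree in $s$. This degree is positive, because the entries of $z$ are algebraically independent. By minimality, $\partial_sQ_a(z(b),h(a,b))\ne0$ at some $(a,b)$. By the implicit function theorem, on a patch around this point, $h(a,b)$ is the only root of $Q_a(z(b),\cdot)$ in a fixed interval. That root is a semialgebraic function of the coefficients of $Q_a$, which are source features, and of $z(b)$, which are target features. ∎

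**Remark 2.** The criterion separates familiar smooth units. Softplus, $h=\log(1+e^{a+b})$, has $\operatorname{tr}(h)=\infty$ by Lemma 2. So a bilinear score with one gated softplus unit cannot be simulated by any ReLU decoder of fixed size. In contrast, sigmoid, tanh and SiLU applied to $a+b$ are rational in $a,b,e^a,e^b$, and their gated models are semialgebraic in these features.

## 6 Related Work

**Box embeddings.** Vilnis et al. [18] introduced probabilistic box embeddings. Li et al. [16] smoothed the volume, and Dasgupta et al. [10] introduced Gumbel boxes. Boratko et al. [7] proved that boxes represent every DAG. Zhang et al. [20] introduced binary codes and proved the inclusion whose converse Theorem 2 refutes.

**Lower bounds for vectors.** The dimension needed by inner products is the sign-rank [17]. Standard lower bounds use VC dimension, counting [2], average margin [12], or homogeneous rectangles [3]. Gokhale et al. [13] use sign-rank to bound reachability embeddings. Agarwal et al. [1] separate multi-vector from single-vector retrieval exponentially. Bun and Juvekar [8] prove that intersections of two halfspaces in dimension $d$ have sign-rank $2^{\Omega(d)}$. In the last two separations, the size of the stronger model grows and the weaker model is a single inner product. In Theorem 2, the stronger model is fixed and the weaker one is any semialgebraic rule.

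**Limits of those methods.** The G-Box relation is definable in the real exponential field, which is o-minimal [19]. In fixed dimension it therefore has bounded VC dimension and large homogeneous rectangles [4, 9]. Hatami et al. [14] show that large rectangles also limit the average margin method; see [5] for a recent discussion. These three methods thus cannot prove Theorem 2, even against inner products.

**Ingredients.** The linearization in Lemma 1 is standard, and the subdivision argument in Lemma 3 is the folklore way to find approximate arithmetic progressions in a dense set. Lemma 6 combines the classical ridge-function identity [11] with regularization by averaging, a standard device for functional equations [15].

## 7 Conclusion

Gumbel smoothing changes which families of graphs a box embedding can represent exactly in bounded dimension. Two smoothed coordinates already go beyond every fixed semialgebraic model, and relaxing the codes of hard boxes has the same effect. In both cases the cause is the algebraic independence of the functions $\log(1+ib)$.

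Our proof uses compactness and gives no useful rate in the number of vertices. The constructions also need small margins and long boxes, so they do not establish a gap at practical sizes. It remains open how fast the required dimension grows, and whether the separation persists when Gumbel box endpoints are confined to a bounded range.
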